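# SHARP CONVERGENCE GUARANTEES FOR LAYER-VARYING DEEP RESERVOIR IMPUTATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Missing values in a time series can be imputed by a cascade of echo state networks (ESNs), each trained on the completion produced by its predecessor. The convergence theorem proposed for this algorithm, DL-DRCN, asserts that the completions tend to a limit whose error is controlled by the projection error $\varepsilon$ of the layers. We show that both assertions can fail, and we replace them with a sharp theorem. Suppose that samples, or blocks of samples, are missing with probability $p$, and that readouts are clipped to the range of the data. For every sequence of reservoirs independent of the mask, the error contracts at rate $p^k$ down to $\sqrt p\,\varepsilon/(1-p)$ plus a sampling term. The rate and the constant cannot be improved, and the sampling term can be made minimax optimal in order. No spectral gap, incoherence, or relation between layers is assumed, and no logarithmic factor appears. We also prove a tail bound, conditions for the existence of a limit, and guarantees for the unmodified algorithm. The main tool is an inequality that dominates a random principal submatrix by a nearly constant diagonal matrix.

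## 1 INTRODUCTION

Reservoir computing is attractive for imputation because training a layer costs one linear regression. The DL-DRCN algorithm of *Layer-Varying Deep Reservoir Computing Architecture* (Anonymous), cited below as [LV], uses a different reservoir in every layer. Each layer fits the current completion and overwrites the missing entries with the fitted values.

Theorem 4.2 of [LV] states that, for sufficiently wide layers, the completions converge to within some $\delta(\varepsilon)$ of the ground truth. Its proof takes a factor $\xi<1$ by which masking shrinks one vector and applies it to all vectors. The usual repair is to assume a spectral gap, meaning that every layer contracts all vectors supported on the missing entries by a fixed factor. However, one missing sample of high leverage destroys this gap, and the assumption must hold for every layer.

**Our contributions.** We give a convergence theory that needs no gap.

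(1) With clipped readouts, we bound the error of every layer in mean square and with high probability. The bound is uniform in the depth and depends on the reservoirs only through their projection errors and effective dimensions. (2) For the unmodified iteration, we bound the clipped outputs on average over layers, the clipped limit, and the raw output at each finite depth. (3) We show that the rate, the coefficients of the projection errors, and the order of the sampling term are optimal. (4) We give counterexamples to the original statement, which explain why its formulation has to change.

## 2 RELATED WORKS

Alternating between fitting and refilling goes back to Healy & Westmacott (1956) and, for band-limited signals, to Papoulis (1975). Those methods use one fixed smoother. With changing smoothers, the recursion resembles a block Kaczmarz method for an inconsistent system. The standard error bounds for such methods deteriorate with the smallest singular value (Needell & Tropp, 2014). Orbits of projections onto finitely many affine subspaces of a Euclidean space are bounded, with a bound depending on the family (Meshulam, 1996; see Bauschke & Tung, 2026, for extensions). Dereziński & Dong (2026a;b) report rates free of condition numbers, most recently $O(1/k)$. These concern the residual of a consistent system under random sampling. Imputation requires the distance to the truth, and our layers may be inconsistent and arbitrarily ordered.

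Clipping is the classical route to regression bounds without assumptions on the design (Györfi et al., 2002, Theorem 11.3), and we borrow it. The closest statistical result is due to Mourtada et al. (2021). Using a leave-one-out argument related to Forster & Warmuth (2002), they bound the expected excess risk of truncated least squares by $8m^2d/(n+1)$ in dimension $d$, with $n$ samples and responses of size $m$. The parametric rate is therefore known for a single regression, where their excess-risk formulation is finer than ours. Their argument uses the exact least-squares solution for one feature map. In a cascade, the features change and each layer is trained on the errors of all earlier ones.

Matrix Chernoff bounds for random submatrices require small leverages and lose a logarithm (Tropp, 2012). Cohen et al. (2015) reduce leverages by downweighting a few rows. Our Lemma A.1 combines downweighting and leave-one-out reasoning with the barrier idea of Batson et al. (2012) and Srivastava & Vershynin (2013). Its closest precursor known to us is due to Reis & Rothvoss (2020). For $n\times n$ matrices with $\sum_i|A_i|\preceq I$, they show that a Gaussian vector typically lies within $O(\sqrt n/t)$ of the set $\{x:\|\sum_i x_iA_i\|\le t\}$. We need a one-sided Bernoulli statement with no slack $t$ and with a trace in place of the dimension.

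## 3 BACKGROUND: IMPUTATION BY RESERVOIR SMOOTHERS

### 3.1 TIME SERIES AND MASKS

**Notations.** DL-DRCN treats the target components separately, so we consider one component. Squared errors add over components. Let $\bar y\in\mathbb R^n$ be its ground truth after washout, with entries in a known closed interval $J$ of length $R$. We write $[v]$ for the entrywise projection of $v$ onto $J$. The missing set is $S$, and $Q$ is the coordinate projection onto $S$. Norms are Euclidean or spectral, and $\|v\|_{L^2}=(\mathbb E\|v\|^2)^{1/2}$. Products, quotients and absolute values of vectors are entrywise.

**Missing scenarios.** Partition the time indices into blocks of at most $\ell$ samples. Select each block independently with probability $p\in(0,1)$, let $\Sigma$ be the set of selected blocks, and put $q=1-p$. We assume that **$S$ is contained in the union of the selected blocks**.

Equality gives random missing when $\ell=1$ and block missing when $\ell>1$. We call this the *exact model*. In general, the subset $S$ may depend on the signal and on the reservoirs.

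### 3.2 ECHO STATE LAYERS AS SMOOTHERS

Layer $k$ is driven by the input components $u_t$:
$$r_t^{(k)}=(1-\alpha^{(k)})r_{t-1}^{(k)}+\alpha^{(k)}\sigma^{(k)}\big(A^{(k)}r_{t-1}^{(k)}+B^{(k)}u_t\big)\in\mathbb R^{N_k}.$$
Let $X_k$ have rows $(r_t^{(k)\top},1)$. The ridge readout maps a target $y$ to $H_ky$, where
$$H_k=X_k(X_k^\top X_k+\beta I)^{-1}X_k^\top .$$
For $\beta=0$, $H_k$ is the orthogonal projection onto the range of $X_k$. In all cases $0\preceq H_k\preceq I$, and the *effective dimension* $\operatorname{tr}H_k$ is at most $N_k+1$.

Define
$$z_k=(I-H_k)\bar y,\qquad \varepsilon_k=\|z_k\|,\qquad \eta_k^2=\bar y^\top z_k=\min_c\big\{\|\bar y-X_kc\|^2+\beta\|c\|^2\big\}.$$
Here $\varepsilon_k$ is the projection error of [LV], and $\eta_k^2$ is the regularized training loss on the ground truth. They satisfy $\varepsilon_k^2\le\eta_k^2\le\varepsilon_k\|\bar y\|$, and $\eta_k=\varepsilon_k$ when $\beta=0$.

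## 4 DEEP RESERVOIR IMPUTATION WITHOUT A SPECTRAL GAP

### 4.1 IMPUTATION ALGORITHM

Start from a completion $y_0$ that agrees with $\bar y$ outside $S$. The *plain* iteration is Algorithm 1 of [LV]:
$$y_{k+1}=(I-Q)\bar y+QH_ky_k. \tag{1}$$
The *clipped* iteration is
$$y_{k+1}=(I-Q)\bar y+Q[H_ky_k]. \tag{2}$$
The error $e_k=y_k-\bar y$ is supported on $S$. Under (1) and (2), respectively,
$$e_{k+1}=Q(H_ke_k-z_k),\qquad |e_{k+1}|\le\min\{R,\,|Q(H_ke_k-z_k)|\}. \tag{3}$$

### 4.2 CONVERGENCE ANALYSIS

**Definition 4.1.** A sequence of layers $(H_k)_{k\ge0}$ is an **$(\varepsilon,\eta,D)$-cascade** if it is independent of $\Sigma$ and, for every $k$,
$$\mathbb E\varepsilon_k^2\le\varepsilon^2,\qquad \mathbb E\eta_k^2\le\eta^2,\qquad \mathbb E\operatorname{tr}H_k\le D .$$

The layers may have any widths and may depend on one another. One can always take $\eta^2=\varepsilon\|\bar y\|$, and $D=N+1$ if all widths are at most $N$. Set
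$$\kappa=\min\left\{\frac{\sqrt p}{1-p}\,\varepsilon,\ \sqrt{\frac{p}{1-p^2}}\;\eta\right\},\qquad \nu=R\sqrt{\frac{\ell(D+1)}{1-p}} .$$

**Theorem 4.2** (Convergence of DL-DRCN without a gap). *Consider any $(\varepsilon,\eta,D)$-cascade and any initial completion with entries in $J$.*

*(a) For both the plain and the clipped iteration, and every $K\ge1$,*
$$\left(\frac1K\sum_{k=1}^K\mathbb E\big\|[y_k]-\bar y\big\|^2\right)^{1/2}\le\sqrt{\frac p{1-p^2}\left(\eta^2+\frac{\mathbb E\|e_0\|^2}{K}\right)}+\nu .$$

*(b) For the clipped iteration and every $k\ge0$,*
$$\|e_k\|_{L^2}\le p^k\|e_0\|_{L^2}+\kappa+2\nu .$$
*If $p\le1/4$, then also $\|e_k\|_{L^2}\le4^{-k}\|e_0\|_{L^2}+\frac43\sqrt p\,\varepsilon+4\sqrt p\,\nu$.*

*(c) For the clipped iteration with deterministic layers, every $k\ge0$ and every $x>0$, with probability at least $1-e^{-x}$,*
$$\|e_k\|\le p^k\|e_0\|+\kappa+2\nu+6R\sqrt{\frac{\ell x}{1-p}} .$$

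*Proof.* Although $\|QH_kQ\|$ may equal one, Lemma A.1 dominates $QH_kQ$ by a diagonal matrix whose entries are mostly close to $p$. The exceptions are controlled by $\operatorname{tr}H_k$, and clipping limits the error that each of them can carry. Appendix B gives the full argument. $\square$

The term $\nu$ does not involve the length $n$. In the exact model, its contribution per missing sample is of order $R\sqrt{\ell(D+1)/(pqn)}$. The transient in (b) falls below $\delta$ after $\ln(\|e_0\|_{L^2}/\delta)/\ln(1/p)$ layers, however badly the reservoirs are conditioned.

**Corollary 4.3** (Limiting imputation). *In the setting of Theorem 4.2, consider either iteration.*

*(i) If the layers are deterministic and $H_k\to H$ with $\|H\|<1$, then $y_k$ converges to some $y^*$ for every mask.*

*(ii) Suppose that $\beta>0$, and that the layers are independent of $(\Sigma,S)$ and i.i.d. from some index on. Then $y_k$ converges in distribution to some $y^*$, and $\frac1K\sum_{k\le K}[y_k]$ converges almost surely to $\mathbb E([y^*]\mid S)$.*

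*In both cases*
$$\big\|[y^*]-\bar y\big\|_{L^2}\le\sqrt{\frac p{1-p^2}}\;\eta+\nu ,$$
*and the almost sure limit in (ii) obeys the same bound.*

*Proof.* A contraction argument gives the limits, and Theorem 4.2(a) passes to them. See Appendix C. $\square$

Case (ii) covers independently drawn reservoirs of diminishing width whose law is determined by the width, because the widths are eventually constant. If clipping is omitted even at the output, the following bound holds.

**Proposition 4.4** (Raw output at finite depth). *In the exact model, run (1) on an $(\varepsilon,\eta,D)$-cascade with the missing entries initialized to zero. Then*
$$\|e_k\|_{L^2}\le p^{k+1/2}\|\bar y\|+\min\{\sqrt k\,\eta,\ k\sqrt p\,\varepsilon\}+\|\bar y\|_\infty\sqrt{\frac{p\ell D}{1-p}} .$$

*Proof.* After the trajectory $-p^kQ\bar y$ is subtracted from $e_k$, the mask fluctuations enter with summable weights. See Appendix D. $\square$

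## 5 EXAMPLES AND LOWER BOUNDS

We test the theory on solvable instances, all of which are ESNs with the echo state property. Take $\alpha=1$, $A=0$, $\sigma=\tanh$, and let $u_t$ be the $t$-th standard basis vector. A suitable $B$ then produces any state matrix with entries in $(-1,1)$. In particular, any subspace containing $\mathbf 1$ can be the range of $X_k$.

### 5.1 COUNTEREXAMPLES TO THE ORIGINAL STATEMENT

**A limit need not exist.** Let $\bar y=\mathbf 1$, $\beta>0$, and $\hat p=|S|/n\in(0,1)$. Give layer $k$ one neuron with constant state $\rho_k$. Then
$$H_k=h_k\frac{\mathbf 1\mathbf 1^\top}{n},\qquad h_k=\frac{n(1+\rho_k^2)}{n(1+\rho_k^2)+\beta},\qquad \varepsilon_k\le\frac\beta{\sqrt n}.$$
After one layer, the missing entries share a value $m_k$, and
$$m_{k+1}=h_k(1-\hat p+\hat p\,m_k). \tag{4}$$
Let $h_k$ alternate between two values. A limit $m$ would satisfy $m=h(1-\hat p+\hat pm)$ for both values of $h$. This forces $m=0$ and $\hat p=1$, a contradiction.

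**The raw error is not controlled by $\varepsilon$.** Let $n=3$, $\beta=0$, $\bar y=\varepsilon(0,1,-1)^\top/\sqrt2$, and $H_k=I-aa^\top$, where
$$a=\cos\phi\,\frac{(0,1,-1)^\top}{\sqrt2}+\sin\phi\,\frac{(2,-1,-1)^\top}{\sqrt6},\qquad 0<\phi<\frac\pi2 .$$
Then $\varepsilon_k=\eta_k\le\varepsilon$. Suppose that only the first entry is missing, and initialize it to zero. Iteration (1) reads $m_{k+1}=(1-a_1^2)m_k-a_1\varepsilon\cos\phi$, so
$$\|e_k\|=\varepsilon\cos\phi\,\frac{1-(1-a_1^2)^k}{a_1}.$$
The limiting error is unbounded as $\phi\to0$, while the data, mask, width and $\varepsilon$ stay fixed. By continuity, the same is true for sufficiently small $\beta>0$ depending on $\phi$.

For a given $k\ge3$, the choice $a_1^2=1/k$ gives $\|e_k\|\ge0.4\sqrt k\,\varepsilon$. This mask has probability $pq^2$ under random missing, so the growth $\sqrt k$ in Proposition 4.4 is necessary.

### 5.2 OPTIMALITY OF THEOREM 4.2

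**Proposition 5.1.** *Fix $p\in(0,1)$.*

*(i) None of the coefficients $p^k$, $\sqrt p/(1-p)$ and $\sqrt{p/(1-p^2)}$ in Theorem 4.2(b) can be decreased, even if $2\nu$ is replaced by an arbitrary multiple of $\nu$. The same holds for the coefficient of $\eta$ in (a).*

*(ii) For all integers $D,\ell\ge1$, there are a length $n$, a deterministic cascade and a family of signals with $\varepsilon=\eta=0$ on which every imputation method has worst-case $L^2$ error at least $\sqrt p\,\nu/7$.*

For $\varepsilon=0$, the two bounds in Theorem 4.2(b) give $\limsup_k\|e_k\|_{L^2}\le4\sqrt p\,\nu$ for every $p$. By (ii), this is minimax optimal up to an absolute constant, simultaneously in $p$, $\ell$, $D$ and $R$.

*Proof.* We use the exact model, with $\ell=1$ in (i).

*The rate and the coefficient of $\varepsilon$.* In (4), take $J=[0,1]$ and $\rho_k=0$, and choose $\beta$ so that $h_k=h\in(0,1]$ is independent of $n$. Clipping is inactive, $\varepsilon=(1-h)\sqrt n$, and $\nu$ is bounded. Start from a constant fill $m_0\in J$. As $n\to\infty$,
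$$\frac{\|e_k\|_{L^2}}{\sqrt n}\to\sqrt p\left((hp)^k(1-m_0)+(1-h)\frac{1-(hp)^k}{1-hp}\right).$$
The choice $h=1$, $m_0=0$ gives the rate $p^k$. The choice $m_0=1$, followed by $k\to\infty$ and $h\uparrow1$, gives the coefficient $\sqrt p/(1-p)$.

*The coefficient of $\eta$.* Define $x_k\in\mathbb R^2$ by $x_0=0$ and $x_{k+1}=px_k-w_k$, where $w_k$ is a unit vector orthogonal to $x_k$. Then $\|x_k\|^2=(1-p^{2k})/(1-p^2)$.

For $n$ divisible by four, choose $V\in\mathbb R^{n\times4}$ with orthonormal columns, entries $\pm n^{-1/2}$, and constant first column. Put $\varsigma=n^{-1/4}$ and
$$\bar y=\sqrt n\,V(0,1,0,0)^\top,\qquad a_k=\big(0,\varsigma,\sqrt{1-\varsigma^2}\,w_k^\top\big)^\top,\qquad H_k=V(I-a_ka_k^\top)V^\top .$$
Take $J=[-2,2]$ and $e_0=0$. Then $\eta_k=\eta=n^{1/4}$, while $\nu$ is bounded. The plain iteration has $e_k=\eta QV\xi_k$, where
$$\xi_0=0,\qquad \xi_{k+1}=(I-a_ka_k^\top)V^\top QV\xi_k-a_k .$$
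Thus $\|\xi_k\|\le k$ and $\|e_k\|_\infty\le2\varsigma k$. Up to any fixed depth, clipping is therefore inactive for large $n$.

Since $V^\top QV\to pI$ in probability, induction gives $\xi_k\to(0,0,x_k)$ in probability. By bounded convergence,
$$\frac{\mathbb E\|e_k\|^2}{\eta^2}\to\frac{p(1-p^{2k})}{1-p^2}.$$
Letting the depth grow proves the claim for both (a) and (b).

*The sampling term.* Let $g=\lfloor1/q\rfloor$, and form $D$ groups, each consisting of $g$ blocks of length $\ell$. Let every $H_k$ project onto the vectors that are constant on each group. On each group, set $\bar y$ independently and uniformly to one of the endpoints of $J$.

A group is entirely missing with probability $p^g$. In that event, any method has conditional mean squared error at least $R^2/4$ on each of its entries. We have $g\ge1/(2q)$ and $p^{g-1}\ge p^{p/q}\ge e^{-1}$. The average squared error is therefore at least
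$$\frac{R^2}4Dg\ell p^g\ge\frac{R^2D\ell p}{8eq}\ge\frac{p\nu^2}{16e}\ge\frac{p\nu^2}{49}.\qquad\square$$

## 6 CONCLUSION

With clipped readouts, a deep reservoir cascade reaches its error floor at a rate set by the missing probability alone. The floor consists of an approximation term, whose worst-case coefficient we determined exactly, and a sampling term of optimal order. The unmodified iteration has the same optimal coefficient of $\eta$ once its outputs are clipped and averaged.

**Limitations and future works.** The reservoirs must be independent of the block selection, and clipping requires a known range. The sampling term is informative only when $\ell D$ is small relative to the number of observed samples. A single gap covering a fixed fraction of the series therefore needs further assumptions on the dynamics. The optimality in Proposition 5.1(i) concerns this algorithm, and other estimators may depend more favorably on $\varepsilon$. As in [LV], the approximation quality of the reservoirs is an input to the theorem.

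## REFERENCES

- Anonymous [LV]. Layer-varying deep reservoir computing architecture. Manuscript.
- J. Batson, D. Spielman, N. Srivastava. Twice-Ramanujan sparsifiers. *SIAM J. Comput.* 41, 2012.
- H. Bauschke, T. T. Tung. Extending Meshulam's result on the boundedness of orbits of relaxed projections onto affine subspaces from finite to infinite-dimensional Hilbert spaces. arXiv:2602.00544, 2026.
- S. Boucheron, G. Lugosi, P. Massart. Concentration inequalities using the entropy method. *Ann. Probab.* 31, 2003.
- M. Cohen, Y. T. Lee, C. Musco, C. Musco, R. Peng, A. Sidford. Uniform sampling for matrix approximation. *ITCS*, 2015.
- M. Dereziński, X. Dong. Last-iterate convergence of randomized Kaczmarz and SGD with greedy step size. arXiv:2604.09909, 2026a.
- M. Dereziński, X. Dong. How AI settled the complexity of the oldest SGD algorithm. arXiv:2606.29593, 2026b.
- J. Forster, M. Warmuth. Relative expected instantaneous loss bounds. *J. Comput. Syst. Sci.* 64, 2002.
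- L. Györfi, M. Kohler, A. Krzyżak, H. Walk. *A Distribution-Free Theory of Nonparametric Regression*. Springer, 2002.
- M. Healy, M. Westmacott. Missing values in experiments analysed on automatic computers. *Appl. Statist.* 5, 1956.
- R. Meshulam. On products of contractions. *Discrete Math.* 154, 1996.
- J. Mourtada, T. Vaškevičius, N. Zhivotovskiy. Distribution-free robust linear regression. arXiv:2102.12919, 2021.
- D. Needell, J. Tropp. Paved with good intentions: analysis of a randomized block Kaczmarz method. *Linear Algebra Appl.* 441, 2014.
- A. Papoulis. A new algorithm in spectral analysis and band-limited extrapolation. *IEEE Trans. Circuits Syst.* 22, 1975.
- V. Reis, T. Rothvoss. Linear size sparsifier and the geometry of the operator norm ball. *SODA*, 2020.
- N. Srivastava, R. Vershynin. Covariance estimation for distributions with $2+\varepsilon$ moments. *Ann. Probab.* 41, 2013.
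- J. Tropp. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.* 12, 2012.

## A NORM BOUNDS FOR MASKED LAYERS

Let $E_b$ be the coordinate projection onto block $b$, and write $\|v\|_G^2=v^\top Gv$.

**Lemma A.1** (Diagonal domination). *Let $0\preceq G\preceq I$ be deterministic. There are numbers $\tau_b\in[0,1]$ and $d_b\in[\sqrt p,1]$ for $b\in\Sigma$, depending on $\Sigma$ and related by*
$$d_b^{-2}=1+\frac qp(1-\tau_b)^2, \tag{5}$$
*such that every $v$ supported on the selected blocks satisfies*
$$\|v\|_G^2\le\sum_{b\in\Sigma}d_b^2\|E_bv\|^2, \tag{6}$$
*and $\mathbb E\sum_{b\in\Sigma}d_b^2\tau_b^2\le\frac pq\operatorname{tr}G$. Consequently,*
$$\mathbb E\sum_{b\in\Sigma}\tau_b^2\le\frac{\operatorname{tr}G}q,\qquad \mathbb E\sum_{b\in\Sigma}(d_b-\sqrt p)^2\le pq\operatorname{tr}G. \tag{7}$$

*Proof.* We may assume $\|G\|<1$. The general case follows by applying the result to $(1-1/j)G$ and passing to a subsequence along which the numbers converge for each of the finitely many values of $\Sigma$. Put $A_b=G^{1/2}E_bG^{1/2}$, so that $\sum_bA_b=G$.

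*Step 1: choice of weights.* For $1<w\le1/p$, define
$$\gamma(w)=\frac1w\left(\sqrt{\frac q{p(w-1)}}-1\right),\qquad \psi(w)=\int_1^w\gamma(t)\,dt .$$
The function $\psi$ extends continuously by $\psi(1)=0$. Also $\gamma(1+)=\infty$ and $\gamma(1/p)=0$.

For each set $\Sigma$, fix a maximizer of
$$F_\Sigma(w)=\det\Big(I-\sum_{b\in\Sigma}w_bA_b\Big)\exp\sum_{b\in\Sigma}\psi(w_b)$$
over the compact set of $w\in[1,1/p]^\Sigma$ with $\sum_bw_bA_b\preceq I$. Since $F_\Sigma(\mathbf 1)>0$, the matrix $M_\Sigma=I-\sum_{b\in\Sigma}w_bA_b$ is positive definite at the maximizer. For every block, selected or not, put
$$g_b(\Sigma)=\operatorname{tr}(M_\Sigma^{-1}A_b)\ge0 .$$

For $b\in\Sigma$, the partial derivative of $\log F_\Sigma$ is $\gamma(w_b)-g_b(\Sigma)$. Since $\gamma(1+)=\infty$, we have $w_b>1$. At an interior point the derivative vanishes. At $w_b=1/p$ it is nonnegative and equals $-g_b(\Sigma)$, so it vanishes there too.

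Write $w_b=1+\frac qp(1-\tau_b)^2$ with $\tau_b\in[0,1)$, and set $d_b=w_b^{-1/2}$. The equation $g_b(\Sigma)=\gamma(w_b)$ becomes
$$1+w_bg_b(\Sigma)=\frac1{1-\tau_b},\qquad b\in\Sigma. \tag{8}$$
With $W=\sum_{b\in\Sigma}w_bE_b$, feasibility says that $G^{1/2}WG^{1/2}\preceq I$. Hence $W^{1/2}GW^{1/2}\preceq I$, which is (6).

*Step 2: a trace inequality.* We have
$$M_\Sigma=(I-G)+\sum_{b\notin\Sigma}A_b-\sum_{b\in\Sigma}(w_b-1)A_b .$$
Multiply by $M_\Sigma^{-1}$ and take traces. Since $M_\Sigma^{-1}\succeq I$, the first term contributes at least $n-\operatorname{tr}G$. Therefore
$$\sum_{b\notin\Sigma}g_b(\Sigma)-\sum_{b\in\Sigma}(w_b-1)g_b(\Sigma)\le\operatorname{tr}G. \tag{9}$$

*Step 3: changing one block.* Fix $b\notin\Sigma$ and let $\Sigma^+=\Sigma\cup\{b\}$. Let $v$ be the maximizer for $\Sigma$. Let $(v',w)$ be the maximizer for $\Sigma^+$, where $w$ is the weight of $b$, and let $\tau$ correspond to $w$. We claim that
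$$g_b(\Sigma)\ge\tau/w. \tag{10}$$
This is immediate if $wg_b(\Sigma)\ge1$, so assume $wg_b(\Sigma)<1$.

For $C\succeq0$ we have $\det(I+C)\ge1+\operatorname{tr}C$. If $\operatorname{tr}C<1$, then also $I-C\succ0$ and $\det(I-C)\ge1-\operatorname{tr}C$. Put $F^+=e^{-\psi(w)}F_{\Sigma^+}(v',w)>0$.

The vector $v'$ is feasible for $\Sigma$. By (8),
$$F_\Sigma(v)\ge F_\Sigma(v')\ge F^+\big(1+wg_b(\Sigma^+)\big)=\frac{F^+}{1-\tau}.$$
Since $wg_b(\Sigma)<1$, the vector $(v,w)$ is feasible for $\Sigma^+$, and
$$F^+\ge e^{-\psi(w)}F_{\Sigma^+}(v,w)\ge F_\Sigma(v)\big(1-wg_b(\Sigma)\big).$$
Together these give $1-wg_b(\Sigma)\le1-\tau$, which is (10).

*Step 4: averaging.* Condition on the selection of all blocks other than $b$. Let $w,\tau$ be the values that $b$ receives if it is selected. By (8) and (10), its term on the left of (9) has conditional mean at least
$$q\,\frac\tau w-p\cdot\frac qp(1-\tau)^2\cdot\frac{\tau}{w(1-\tau)}=\frac{q\tau^2}w .$$
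The conditional mean of $\mathbf 1_{b\in\Sigma}\,d_b^2\tau_b^2$ is $p\tau^2/w$. Summing over $b$ gives
$$\frac qp\,\mathbb E\sum_{b\in\Sigma}d_b^2\tau_b^2\le\operatorname{tr}G .$$

The first bound in (7) follows from $d_b^2\ge p$. For the second, convexity gives $p/d_b^2=p+q(1-\tau_b)^2\ge(1-q\tau_b)^2$, so $d_b-\sqrt p\le qd_b\tau_b$. $\square$

**Lemma A.2.** *Put $G_k=H_k+z_kz_k^\top/\eta_k^2$, omitting the last term if $\eta_k=0$. Then $H_k\preceq G_k\preceq I$ and $\operatorname{tr}G_k\le\operatorname{tr}H_k+1$. For all $v,e\in\mathbb R^n$,*
$$|v^\top H_ke|\le\|v\|_{G_k}\|e\|_{G_k},\qquad |v^\top(H_ke-z_k)|\le\|v\|_{G_k}\sqrt{\|e\|_{G_k}^2+\eta_k^2}. \tag{11}$$

*Proof.* If $\eta_k=0$, then $z_k=0$ and the claims follow from Cauchy–Schwarz. Otherwise, Cauchy–Schwarz for the form $I-H_k$ gives $(v^\top z_k)^2\le\eta_k^2\,v^\top(I-H_k)v$. Hence $G_k\preceq I$. The trace bound follows from $\varepsilon_k\le\eta_k$.

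The first inequality in (11) is Cauchy–Schwarz for $H_k$. For the second, bound the left side by
$$\|v\|_{H_k}\|e\|_{H_k}+\frac{|v^\top z_k|}{\eta_k}\,\eta_k$$
and apply Cauchy–Schwarz in $\mathbb R^2$. $\square$

## B CONVERGENCE GUARANTEE: PROOF OF THEOREM 4.2

Condition on the layers, which leaves the law of $\Sigma$ unchanged, and apply Lemma A.1 to each $G_k$. Let $d_k$ and $\tau_k$ be the resulting vectors, indexed by the samples in the selected blocks and constant on each block. All $L^2$ estimates below are taken first conditionally on the layers and then over the layers, using Minkowski's inequality at each stage. By (7),
$$R\|\tau_k\|_{L^2}\le\nu. \tag{12}$$

**Part (a).** Put $f=Q(H_ke_k-z_k)$. Apply (11) with $v=f/d_k^2$, extended by zero, and then apply (6). This gives
$$\|f/d_k\|^2\le\|f/d_k\|\sqrt{\|d_ke_k\|^2+\eta_k^2}.$$
Both iterations satisfy $|e_{k+1}|\le|f|$, so
$$\|e_{k+1}/d_k\|^2\le\|d_ke_k\|^2+\eta_k^2 .$$
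Summing over $0\le k<K$ yields
$$\sum_{k=1}^K\sum_{t\in S}\big(d_{k-1,t}^{-2}-d_{k,t}^2\big)e_{k,t}^2\le\|e_0\|^2+\sum_{k<K}\eta_k^2. \tag{13}$$

Let $\bar\tau_k=(\tau_{k-1}+p\tau_k)/(1+p)$. By (5), the bound $d_k^2\ge p$, and convexity, we have entrywise
$$d_{k-1}^{-2}-d_k^2=\frac qp\Big((1-\tau_{k-1})^2+d_k^2(1-\tau_k)^2\Big)\ge\frac{1-p^2}p(1-\bar\tau_k)^2. \tag{14}$$
On $S$ we also have
$$\big|[y_k]-\bar y\big|\le\min\{|e_k|,R\}\le(1-\bar\tau_k)|e_k|+R\bar\tau_k .$$
Take $L^2$ norms with $k$ uniform on $\{1,\dots,K\}$. Inequalities (13) and (14) bound the first term by the square root in (a). Inequality (12) bounds the second term by $\nu$.

**Part (b).** Fix $\theta\in[p,1)$, and let $s$ be the indicator vector of $\Sigma$. For a vector $\lambda$ indexed by all blocks, write $\Lambda=\sum_b\lambda_bE_b$. Define
$$\mathcal K_k=\{\lambda:\|G_k^{1/2}\Lambda\|\le\sqrt\theta\},\qquad \Delta_k(s)=R\sqrt\ell\,\operatorname{dist}(s,\mathcal K_k).$$
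The set $\mathcal K_k$ is closed, convex, and invariant under coordinate sign changes.

By (6), $\mathcal K_k$ contains the vector equal to $\min\{1,\sqrt\theta/d_{k,b}\}$ on $\Sigma$ and zero elsewhere. On a selected block, this vector differs from $s$ by at most $(d_{k,b}-\sqrt p)/\sqrt\theta$. Hence (7) gives
$$\|\Delta_k\|_{L^2}\le q\nu\sqrt{p/\theta}. \tag{15}$$

Now let $\lambda$ be the point of $\mathcal K_k$ nearest to $s$. Every $v$ supported on $S$ with $|v|\le R$ satisfies $\|v-\Lambda v\|\le\Delta_k$. This applies to $e_k$ and $e_{k+1}$. Since $G_k\preceq I$,
$$\|e_k\|_{G_k}\le\sqrt\theta\,\|e_k\|+\Delta_k .$$
By (3) and (11),
$$\|e_{k+1}\|\le\|\Lambda(H_ke_k-z_k)\|+\Delta_k\le\sqrt\theta\sqrt{\|e_k\|_{G_k}^2+\eta_k^2}+\Delta_k .$$
Use the inequality $\sqrt{(a+b)^2+c^2}\le b+\sqrt{a^2+c^2}$ for $b\ge0$, and put $\zeta_k=(1+\sqrt\theta)\Delta_k$. We obtain
$$\|e_{k+1}\|\le\sqrt{\theta^2\|e_k\|^2+\theta\eta_k^2}+\zeta_k. \tag{16}$$

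For a bound in terms of $\varepsilon$, put $f'=\min\{R,|QH_ke_k|\}$ and $\tilde z_k=\min\{R,|z_k|\}$. Then $|e_{k+1}|\le f'+Q\tilde z_k$. The first inequality in (11) gives
$$\|f'\|\le\|\Lambda H_ke_k\|+\Delta_k\le\theta\|e_k\|+\zeta_k .$$
Define $\chi_k(s)=\|\sum_bs_bE_b\tilde z_k\|$. Then $\|\chi_k\|_{L^2}\le\sqrt p\,\varepsilon$, and
$$\|e_{k+1}\|\le\theta\|e_k\|+\chi_k+\zeta_k. \tag{17}$$

Iterate (16), using the same square-root inequality, and separately iterate (17). This gives
$$\|e_k\|\le\theta^k\|e_0\|+\sum_{j<k}\theta^{k-1-j}\zeta_j+\min\left\{\Big(\sum_{j<k}\theta^{2(k-j)-1}\eta_j^2\Big)^{1/2},\ \sum_{j<k}\theta^{k-1-j}\chi_j\right\}. \tag{18}$$
Taking $L^2$ norms and using (15),
$$\|e_k\|_{L^2}\le\theta^k\|e_0\|_{L^2}+\frac{(1+\sqrt\theta)q}{1-\theta}\sqrt{\frac p\theta}\;\nu+\min\left\{\sqrt{\frac\theta{1-\theta^2}}\,\eta,\ \frac{\sqrt p\,\varepsilon}{1-\theta}\right\}.$$
The choices $\theta=p$ and $\theta=1/4$ give the two statements in (b).

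**Part (c).** We use the following result (Boucheron et al., 2003, Corollary 3). Let $s$ have independent coordinates, and obtain $s^{(b)}$ by independently resampling coordinate $b$. If
$$\sum_b\mathbb E\big[(F(s)-F(s^{(b)}))_+^2\,\big|\,s\big]\le c\quad\text{almost surely},$$
then $\mathbb P(F>\mathbb EF+t)\le e^{-t^2/(4c)}$ for all $t>0$.

Take $\theta=p$ in (18), and choose the branch of the minimum corresponding to the smaller term in $\kappa$. Then
$$\|e_k\|\le p^k\|e_0\|+F(s),\qquad \mathbb EF\le\kappa+2\nu .$$
As functions of a real vector $s$, both $\zeta_j$ and $\chi_j$ are convex and even in each coordinate. Their Lipschitz constants are at most $2R\sqrt\ell$ and $R\sqrt\ell$, respectively. Thus $F$ is convex, coordinatewise nondecreasing on the nonnegative orthant, and $L$-Lipschitz with $L=3R\sqrt\ell/q$.

Resampling can decrease $F$ only by changing a one to a zero, which has conditional probability $q$. The decrease is then at most the corresponding coordinate of a fixed subgradient of $F$ at $s$. The hypothesis therefore holds with $c=qL^2$. Taking $t=2L\sqrt{qx}=6R\sqrt{\ell x/q}$ proves (c). $\square$

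## C EXISTENCE OF THE LIMIT: PROOF OF COROLLARY 4.3

Fix the mask, and let $\Phi_k$ be the map $y_k\mapsto y_{k+1}$. For either iteration, $\Phi_k$ is $\|H_k\|$-Lipschitz and $\|\Phi_k(\bar y)-\bar y\|\le\|\bar y\|$.

In case (i), the map associated with $H$ is a strict contraction with a fixed point $y^*$. We have
$$\|y_{k+1}-y^*\|\le\|H_k\|\,\|y_k-y^*\|+\|H_k-H\|\,\|y^*\| ,$$
so $y_k\to y^*$.

In case (ii), discard the initial layers and extend the i.i.d. sequence to all integer indices. Since $\beta>0$, we have $h:=\mathbb E\|H_0\|<1$. Consider $\Phi_{k-1}\circ\dots\circ\Phi_{k-j}(\bar y)$ as a sequence in $j$. Its terms $j$ and $j+1$ differ in expected norm by at most $h^j\|\bar y\|$, so it converges almost surely to some $y_k^*$.

The sequence $(y_k^*)$ solves the recursion. It is stationary and ergodic, being a shift-equivariant function of an i.i.d. sequence. Moreover,
$$\|y_k-y_k^*\|\le\|y_0-y_0^*\|\prod_{j=0}^{k-1}\|H_j\|\to0\quad\text{almost surely}.$$
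This gives convergence in distribution to $y^*=y_0^*$. Birkhoff's ergodic theorem gives the limit of the averages.

In both cases, $\mathbb E\|[y_k]-\bar y\|^2\to\mathbb E\|[y^*]-\bar y\|^2$, because the integrand is a bounded continuous function of $y_k$. Letting $K\to\infty$ in Theorem 4.2(a) proves the bound. Jensen's inequality transfers it to $\mathbb E([y^*]\mid S)$. $\square$

## D ERROR AT FINITE DEPTH: PROOF OF PROPOSITION 4.4

Zero initialization gives $e_0=-Q\bar y$. Put $c_k=e_k+p^kQ\bar y$, so that $c_0=0$. By (3),
$$c_{k+1}=Q\big(H_kc_k-(1-p^{k+1})z_k\big)-p^kQH_k(Q-pI)\bar y .$$
The first term has norm at most $\|c_k\|+\|Qz_k\|$. It also has norm at most $\sqrt{\|c_k\|^2+\eta_k^2}$, by (11) with $e=c_k/(1-p^{k+1})$ and $G_k\preceq I$. Iterating each estimate as in (18) gives
$$\|c_k\|\le\min\left\{\Big(\sum_{j<k}\eta_j^2\Big)^{1/2},\ \sum_{j<k}\|Qz_j\|\right\}+\sum_{j<k}p^j\|H_j(Q-pI)\bar y\| .$$

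Independence of the blocks gives
$$\mathbb E\|H_j(Q-pI)\bar y\|^2=pq\sum_b\mathbb E\|H_jE_b\bar y\|^2\le pq\,\ell\|\bar y\|_\infty^2\,\mathbb E\operatorname{tr}H_j^2\le pq\,\ell D\|\bar y\|_\infty^2 .$$
Finally, $\sum_jp^j\le1/q$, $\|Qz_j\|_{L^2}\le\sqrt p\,\varepsilon$, and $\|p^kQ\bar y\|_{L^2}=p^{k+1/2}\|\bar y\|$. Minkowski's inequality completes the proof. $\square$
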